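\documentclass[12pt,oneside]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=red,linkcolor=red]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{An elementary proof of the Fourier imputation theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Gaps in a time series can be filled by minimizing the $L^1$ norm of its Fourier transform. Burstein, Iosevich, Mayeli and Nathan bounded the error of this procedure when the gaps are random and the observed values are matched only approximately. Their argument rests on an inequality of Bourgain and Talagrand. We give a short proof of their theorem from first principles, including the inequality it needs. The proof simplifies the descent method of Burstein, Iosevich and Krause: an observation about the sorted values of a function replaces both the decomposition into scales and the concentration estimates. The only probabilistic step is one union bound. The resulting error estimate holds at every missing point and for all signals at once, with explicit constants.
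\end{abstract}

\maketitle
\tableofcontents

\section{Introduction and main results}

Consider a time series of length $N$, regarded as a function $f:\Z_N\to\C$, whose values on a set $M\subset\Z_N$ have been lost. One way to estimate them is to take, among the functions that are close to $f$ on $M^c$, a function $g$ whose Fourier transform has the least $L^1$ norm. The question is how far $g$ can be from $f$ on $M$.

Burstein, Iosevich, Mayeli and Nathan (\cite{BIMN}) give two main answers. Their Theorem 1.6 concerns an arbitrary set $M$ and is elementary. Their Theorem 1.14, which is our subject, concerns a random set $M$. It allows far more missing values, and its difficulty lies in a norm comparison imported from \cite{Talagrand98}. We prove a suitable comparison directly (Theorem \ref{thm:comparison}) and deduce a slightly stronger form of their result (Theorem \ref{thm:main}). The original statement is Corollary \ref{cor:original}. We also include a few lines proving the result for arbitrary $M$ (Theorem \ref{thm:arbitrary}). None of the proofs uses a result from the papers cited.

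\subsection{Notation and conventions}

Throughout, $N\ge2$ and logarithms are natural. With $\chi(s)=e^{2\pi i s/N}$, the Fourier transform and its inversion formula read
\[
\widehat u(m)=N^{-\frac12}\sum_{x\in\Z_N}u(x)\chi(-mx),
\qquad
u(x)=N^{-\frac12}\sum_{m\in\Z_N}\widehat u(m)\chi(mx).
\]
All norms are taken with respect to counting measure, and $\|u\|_q$ stands for $\|u\|_{L^q(\Z_N)}$. We use Plancherel's identity $\|\widehat u\|_2=\|u\|_2$ and the trivial bounds
\begin{equation}\label{eq:trivial}
\|\widehat u\|_\infty\le N^{-\frac12}\|u\|_1,
\qquad
\|u\|_\infty\le N^{-\frac12}\|\widehat u\|_1\le\|u\|_1.
\end{equation}
Statements about a minimizer apply to every minimizer. A maximum or an average over the empty set is zero.

\subsection{$L^1$-minimization with arbitrary and random missing sets}

The method goes back to Logan's phenomenon. In the form given by Donoho and Stark (\cite{DS89}), it says that if $\widehat f$ is supported in $S$ and $|M||S|<N/2$, then $f$ is the only minimizer of $\|\widehat u\|_1$ among the functions $u$ equal to $f$ on $M^c$. In \cite{BIMN} the support hypothesis is relaxed as follows.

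\begin{definition}
The function $\widehat f$ is \emph{$\epsilon$-concentrated} on $S\subset\Z_N$ if
\[
\|\widehat f\|_{L^1(S^c)}\le\frac{\epsilon}{N}\|\widehat f\|_1.
\]
\end{definition}

\begin{theorem}[{\cite[Theorem 1.6]{BIMN}}]\label{thm:arbitrary}
Let $M,S\subset\Z_N$ be nonempty, put $\rho=|M||S|/N$ and $\rho'=|M^c||S|/N$, and assume that $\rho<\frac12$. Let $\widehat f$ be $\epsilon$-concentrated on $S$, let $\alpha\ge0$, and let $g$ minimize $\|\widehat u\|_1$ subject to $\|u-f\|_{L^1(M^c)}\le\alpha\|f\|_{L^1(M^c)}$. Then $h=f-g$ satisfies
\begin{equation}\label{eq:arbitrary}
\|\widehat h\|_1\le\frac{2\epsilon+2N\alpha\rho'}{1-2\rho}\cdot\frac{\|\widehat f\|_1}{N},
\qquad
\frac{\|h\|_1}{|M|}\le\frac{2\epsilon+2N\alpha\rho'}{1-2\rho}\cdot\frac{\|f\|_1}{N}.
\end{equation}
\end{theorem}

For random $M$, the product $|M||S|$ can be much larger than $N$. We need only one property of the distribution of $M$.

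\begin{definition}
Let $0<p<1$. A random set $M\subset\Z_N$ is \emph{$p$-thin} if
\[
\Pr(B\subset M)\le p^{|B|}\qquad\text{for every }B\subset\Z_N.
\]
\end{definition}

\begin{remark}\label{rem:models}
In \cite{BIMN}, a random set is called \emph{generic} if the points of $\Z_N$ enter it independently, each with the same probability. A generic set of expected size at most $pN$ is $p$-thin. So is a uniformly chosen set of size $k\le pN$, since it contains a given set of $b\le k$ points with probability $\prod_{l<b}\frac{k-l}{N-l}\le p^b$. A generic set conditioned to have size at most $pN$ is a mixture of such uniform sets, so it is $p$-thin too. Our results thus cover each of these readings of the phrase ``generic of size at most $pN$.''
\end{remark}

The next two theorems are stated in terms of
\begin{equation}\label{eq:LK}
L=\left\lceil\frac{3\log N}{\log(1/p)}\right\rceil,
\qquad
K=256L\log(256L).
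\end{equation}

\begin{theorem}\label{thm:comparison}
Let $M$ be $p$-thin. With probability at least $1-50/N$, every $h:\Z_N\to\C$ supported in $M$ satisfies
\begin{equation}\label{eq:comparison}
\|\widehat h\|_2^2\le\frac KN\,\|\widehat h\|_1^2.
\end{equation}
\end{theorem}

This leads to the main result.

\begin{theorem}\label{thm:main}
Let $M$ be $p$-thin. With probability at least $1-50/N$, the following holds for all $f:\Z_N\to\C$ and all $\epsilon,\delta\ge0$. If $\widehat f$ is $\epsilon$-concentrated on a set $S$ with $|S|\le N/(16K)$, and
\begin{equation}\label{eq:program}
g\ \text{ minimizes }\ \|\widehat u\|_1\ \text{ subject to }\ \|u-f\|_{L^1(M^c)}\le\frac{\delta}{N}\|f\|_{L^1(M^c)},
\end{equation}
then
\begin{equation}\label{eq:main}
\max_{x\in M}|f(x)-g(x)|\le(4\epsilon+2\delta)\cdot\frac1N\sum_{x\in\Z_N}|f(x)|.
\end{equation}
\end{theorem}

The statement in \cite{BIMN} involves two constants $\gamma_0$ and $C_T$ that come from Talagrand's theorem. We obtain it whatever their values are.

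\begin{corollary}[{\cite[Theorem 1.14]{BIMN}}]\label{cor:original}
Fix $\gamma_0\in(0,1)$ and $C_T>0$. Let $M$ be generic of size at most $\gamma_0N/\log N$, let $\widehat f$ be $\epsilon$-concentrated on a set $S$ with
\begin{equation}\label{eq:originalsize}
|S|<\frac{1}{16C_T^2}\cdot\frac{N}{\log N\log\log N},
\end{equation}
and let $g$ be given by \eqref{eq:program}. Then, with probability tending to $1$ as $N\to\infty$,
\[
\frac1{|M|}\sum_{x\in M}|f(x)-g(x)|\le(4\epsilon+5\delta)\cdot\frac1N\sum_{x\in\Z_N}|f(x)|.
\]
\end{corollary}

\begin{remark}
For fixed $p<1$ we have $K=O_p(\log N\log\log N)$, which is the order in the Bourgain--Talagrand inequality. For $p=1/\log N$ we have $K=O(\log N)$. For $p=N^{-\beta}$ with $\beta>0$ fixed, $K$ is bounded; this is the range that \cite{BIMN} treats by Bourgain's $\Lambda_q$ theorem (\cite{Bourgain89}). We claim no novelty for these orders of magnitude, and the numerical constants have not been optimized.
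\end{remark}

\subsection{Connections with earlier proofs}

That an inequality like \eqref{eq:comparison} implies stable $L^1$ recovery is well known; see Kashin and Temlyakov (\cite{KT07}) and, for random losses, \cite{IKLM24}. Our deduction of Theorem \ref{thm:main} is the one in \cite{BIMN}, except that we split off the observed part of the error before applying Logan's argument. This is what turns $5\delta$ into $2\delta$.

The real work is in the norm comparison. For subsets of proportional size it is an unpublished theorem of Bourgain, which Talagrand (\cite{Talagrand98}) reproved with majorizing measures; see also \cite{GMPT08}. Burstein, Iosevich and Krause recently introduced a more elementary approach. They approximate a function by successive corrections, pay for all the corrections with one potential, and take a union bound over the possible lists of corrections. In \cite{BIK2} and \cite{BIK3} the potential is relative entropy, and \cite{BIK3} recovers the Bourgain--Talagrand bound. These two papers predict labels at a geometric sequence of thresholds, rebuild approximate squares from the recorded mistakes, and finish with symmetrization and estimates for random signs.

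The shortest earlier route to \eqref{eq:comparison} that we know, for small $p$ and up to constants, is to combine the proof of \cite[Lemma 2.1]{BIK1} with H\"older's inequality. That proof uses the smoothness of the $L^r$ norm, a greedy procedure run through dyadic accuracies, an exponential moment bound for the intersection of the random set with each level set, and several summations over the scales.

Our proof follows the same plan of correcting and counting, and the credit for that plan belongs to \cite{BIK1,BIK2,BIK3}. The representation by a probability vector with four phases and the bound on its entropy by Jensen's inequality also appear in \cite[Section 3]{BIK3}. The underlying devices come from learning theory. Relative entropy is used to bound a sum of squared errors in \cite{KW97}, a linear update is analyzed through $\log(1+t)\ge t-t^2$ in \cite{CMS07}, and the union bound over short descriptions is the idea of \cite{LW86}.

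What we add is a way to do without scales and without concentration. We always correct the worst point, by an amount proportional to the error there. If $e_j$ is the uniform error after $j$ corrections, the potential bounds $\sum_j e_j^2$. We then observe that, for $h$ supported in $M$,
\[
\text{at most $jL$ values of $|h|$ exceed $2e_j$.}
\]
This gives $\|h\|_2^2\le4L\sum_je_j^2$ at once. It requires only that each approximant have a single point outside $M$ among the $jL$ points where it is largest. Thresholds, level set decompositions, deviation inequalities, symmetrization and interpolation all become unnecessary. The saving comes from using that $h$ vanishes off $M$, and we do not obtain the two-sided sampling estimates of \cite{BIK2,BIK3}, which the imputation theorem does not need.

\section{Proofs of theorems}

Both recovery theorems start from Logan's argument. Suppose that $\widehat f$ is $\epsilon$-concentrated on $S$, that $\|\widehat g\|_1\le\|\widehat f\|_1$, and that $f-g=v+r$. Since $f-v=g+r$, the triangle inequality, applied on $S$ and $S^c$ separately, gives
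\[
\|\widehat f\|_1+\|\widehat r\|_1\ge\|\widehat f-\widehat v\|_1
\ge\|\widehat f\|_1-2\|\widehat f\|_{L^1(S^c)}+\|\widehat v\|_1-2\|\widehat v\|_{L^1(S)}.
\]
Hence
\begin{equation}\label{eq:logan}
\|\widehat v\|_1\le2\|\widehat v\|_{L^1(S)}+\frac{2\epsilon}{N}\|\widehat f\|_1+\|\widehat r\|_1.
\end{equation}
This applies to the minimizers in Theorems \ref{thm:arbitrary} and \ref{thm:main}, because $f$ itself satisfies both constraints.

\subsection{Proof of Theorem \ref{thm:arbitrary}}

Take $v=h$ and $r=0$ in \eqref{eq:logan}. Using \eqref{eq:trivial} and the constraint on $g$, we have
\[
\|\widehat h\|_1\le\frac{2|S|}{\sqrt N}\|h\|_1+\frac{2\epsilon}{N}\|\widehat f\|_1,
\qquad
\|h\|_1\le\frac{|M|}{\sqrt N}\|\widehat h\|_1+\alpha\|f\|_{L^1(M^c)}.
\]
Substitute each inequality into the other. Since $\|f\|_{L^1(M^c)}\le|M^c|N^{-\frac12}\|\widehat f\|_1$ and $N^{-\frac12}\|\widehat f\|_1\le\|f\|_1$, the results are
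\[
(1-2\rho)\|\widehat h\|_1\le\Big(\frac{2\epsilon}{N}+2\alpha\rho'\Big)\|\widehat f\|_1,
\qquad
(1-2\rho)\frac{\|h\|_1}{|M|}\le\Big(\frac{2\epsilon}{N}+\frac{\alpha}{|M|}\Big)\|f\|_1.
\]
Finally $\rho'=|S|-\rho>\frac12$, so $1/|M|\le2\rho'$, and \eqref{eq:arbitrary} follows. \qed

\subsection{Proof of Theorem \ref{thm:comparison}}

We may assume that $N\ge50$.

\medskip
\noindent\emph{Step 1: the good event.}
Let $\Phi$ consist of the $4N$ functions $x\mapsto\zeta\chi(mx)$, where $m\in\Z_N$ and $\zeta\in\{\pm1,\pm i\}$. For a probability vector $w$ on $\Phi$, put $u_w=\sum_{\varphi}w(\varphi)\varphi$, so that $\|u_w\|_\infty\le1$. A \emph{move} is a pair $(x,z)$ with $x\in\Z_N$, $z\in N^{-\frac12}(\Z+i\Z)$ and $|z|\le2$. It replaces $w$ by
\begin{equation}\label{eq:move}
w'(\varphi)=w(\varphi)\big(1+t(\varphi)\big),
\qquad
t(\varphi)=\tfrac18\re\Big(\overline z\,\big(\varphi(x)-u_w(x)\big)\Big).
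\end{equation}
We have $|t|\le|z|/4\le\frac12$ and $\sum_\varphi w(\varphi)t(\varphi)=0$, so a move takes positive probability vectors to positive probability vectors. There are at most $N(4\sqrt N+1)^2\le25N^2$ moves.

Let $w_0$ be uniform, so that $u_{w_0}=0$. Let $\mathcal F_j$ be the set of functions $u_w$ with $w$ reachable from $w_0$ in $j$ moves. This set does not depend on $M$, and $|\mathcal F_j|\le(25N^2)^j$. For $1\le j<N/L$, let $T_j(u)$ be the set of the $jL$ points at which $|u|$ is largest, with ties broken by a fixed order. Since $p^L\le N^{-3}$, the event
\begin{equation}\label{eq:event}
T_j(u)\not\subset M\qquad\text{for all }1\le j<N/L\text{ and all }u\in\mathcal F_j
\end{equation}
fails with probability at most $\sum_{j\ge1}(25N^2p^L)^j\le\sum_{j\ge1}(25/N)^j\le50/N$. From now on, fix a set $M$ satisfying \eqref{eq:event} and a function $h\ne0$ supported in $M$.

\medskip
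\noindent\emph{Step 2: correcting the worst point.}
Split the real and imaginary parts of each coefficient $N^{-\frac12}\widehat h(m)$ into positive and negative parts. This writes $h=\sum_\varphi a(\varphi)\varphi$ with $a\ge0$. After multiplying $h$ by a positive constant, we may assume that $\sum_\varphi a(\varphi)=1$. Plancherel's identity and the inequality $|\re c|+|\im c|\le\sqrt2|c|$ then give
\begin{equation}\label{eq:normalization}
R:=\|h\|_2^2=N\sum_\varphi a(\varphi)^2,
\qquad
1\le\frac2N\|\widehat h\|_1^2.
\end{equation}

Starting from $w_0$, define $w_1,\dots,w_N$ as follows. Given $w_j$, put $u_j=u_{w_j}\in\mathcal F_j$ and $e_j=\|h-u_j\|_\infty\le2$. Choose $x$ so that $d=h(x)-u_j(x)$ has modulus $e_j$. Round the real and imaginary parts of $d$ toward zero to multiples of $N^{-\frac12}$, and call the result $z$. Then $|z|\le2$ and $|d-z|^2\le2/N$. Let $w_{j+1}$ be obtained from $w_j$ by the move $(x,z)$. Since $\log(1+t)\ge t-t^2$ for $|t|\le\frac12$, \eqref{eq:move} gives
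\[
\sum_\varphi a(\varphi)\log\frac{w_{j+1}(\varphi)}{w_j(\varphi)}
\ge\frac{\re(\overline zd)}{8}-\frac{|z|^2}{16}
=\frac{|d|^2-|d-z|^2}{16}
\ge\frac{e_j^2-2/N}{16}.
\]
Sum over $0\le j<N$. The left side telescopes, and by Jensen's inequality its total is
\[
\sum a\log(4Nw_N)=\sum a\log\frac{w_N}{a}+\sum a\log(4Na)\le0+\log(4R),
\]
where the sums run over the support of $a$. Therefore
\begin{equation}\label{eq:errors}
\sum_{j=0}^{N-1}e_j^2\le2+16\log(4R)\le16\log(5R).
\end{equation}

\medskip
\noindent\emph{Step 3: sorting the values.}
List the values of $|h|$ as $b_0\ge b_1\ge\dots\ge b_{N-1}$. We claim that
\[
b_{jL}\le2e_j\qquad\text{for }0\le j<N/L.
\]
For $j=0$ this holds because $u_0=0$. For $j\ge1$, \eqref{eq:event} provides a point $y\in T_j(u_j)$ outside $M$. There $h(y)=0$, so $|u_j(y)|\le e_j$. By the definition of $T_j(u_j)$, it follows that $|u_j|\le e_j$, and hence $|h|\le2e_j$, outside this set of $jL$ points. This proves the claim.

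Grouping the $b_k$ into consecutive blocks of length $L$ (the last may be shorter) and using \eqref{eq:errors}, we find that
\[
R=\sum_kb_k^2\le L\sum_{0\le j<N/L}b_{jL}^2\le64L\log(5R).
\]
The inequality $\log s\le s-1$ with $s=R/(128L)$ bounds the right side by $R/2+64L\log(640L/e)$. Thus $R\le128L\log(256L)=K/2$. Since $R=\|\widehat h\|_2^2$, this and the second part of \eqref{eq:normalization} give \eqref{eq:comparison}. \qed

\subsection{Proof of Theorem \ref{thm:main}}

Fix a set $M$ for which the conclusion of Theorem \ref{thm:comparison} holds. Put $v=1_M(f-g)$ and $r=1_{M^c}(f-g)$. By the Cauchy--Schwarz inequality and \eqref{eq:comparison},
\[
\|\widehat v\|_{L^1(S)}\le|S|^{\frac12}\|\widehat v\|_2\le\Big(\frac{K|S|}{N}\Big)^{\frac12}\|\widehat v\|_1\le\frac14\|\widehat v\|_1.
\]
So \eqref{eq:logan} yields $\|\widehat v\|_1\le\frac{4\epsilon}{N}\|\widehat f\|_1+2\|\widehat r\|_1$. By \eqref{eq:trivial} and the constraint in \eqref{eq:program},
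\[
\|v\|_\infty\le N^{-\frac12}\|\widehat v\|_1\le\frac{4\epsilon}{N}\|f\|_1+2\|r\|_1\le\frac{4\epsilon+2\delta}{N}\|f\|_1,
\]
which is \eqref{eq:main}. \qed

\subsection{Proof of Corollary \ref{cor:original}}

Let $N\ge3$. By Remark \ref{rem:models}, $M$ is $p$-thin with $p=1/\log N$. For this $p$, \eqref{eq:LK} gives $L=(3+o(1))\log N/\log\log N$ and $K=(768+o(1))\log N$. Hence $K\le C_T^2\log N\log\log N$ once $N$ is large in terms of $C_T$, and then \eqref{eq:originalsize} implies $|S|\le N/(16K)$. Theorem \ref{thm:main} now gives the conclusion with probability at least $1-50/N$, because an average is at most a maximum. \qed

\begin{thebibliography}{99}

\bibitem{Bourgain89} J. Bourgain, {\it Bounded orthogonal systems and the $\Lambda(p)$-set problem}, Acta Math. \textbf{162} (1989), 227--245.

\bibitem{BIK1} W. Burstein, A. Iosevich, and B. Krause, {\it Bourgain's $\Lambda(p)$ selection theorem: a greedy proof with polynomial failure bounds}, arXiv:2609.12566 (2026).

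\bibitem{BIK2} W. Burstein, A. Iosevich, and B. Krause, {\it Fourier ratio and restricted isometry via entropic descent}, arXiv:2609.22568 (2026).

\bibitem{BIK3} W. Burstein, A. Iosevich, and B. Krause, {\it A hierarchical online-compression approach to proportional subsets of bounded orthonormal systems}, arXiv:2610.39025 (2026).

\bibitem{BIMN} W. Burstein, A. Iosevich, A. Mayeli, and H. Nathan, {\it Fourier minimization and time series imputation}, arXiv:2506.19226 (2025).

\bibitem{CMS07} N. Cesa-Bianchi, Y. Mansour, and G. Stoltz, {\it Improved second-order bounds for prediction with expert advice}, Machine Learning \textbf{66} (2007), 321--352.

\bibitem{DS89} D. Donoho and P. Stark, {\it Uncertainty principles and signal recovery}, SIAM J. Appl. Math. \textbf{49} (1989), 906--931.

\bibitem{GMPT08} O. Gu\'edon, S. Mendelson, A. Pajor, and N. Tomczak-Jaegermann, {\it Majorizing measures and proportional subsets of bounded orthonormal systems}, Rev. Mat. Iberoam. \textbf{24} (2008), 1075--1095.

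\bibitem{IKLM24} A. Iosevich, B. Kashin, I. Limonova, and A. Mayeli, {\it Subsystems of orthogonal systems and the recovery of sparse signals in the presence of random losses}, Russian Math. Surveys \textbf{79} (2024), 1095--1097.

\bibitem{KT07} B. Kashin and V. Temlyakov, {\it A remark on compressed sensing}, Math. Notes \textbf{82} (2007), 748--755.

\bibitem{KW97} J. Kivinen and M. Warmuth, {\it Exponentiated gradient versus gradient descent for linear predictors}, Inform. and Comput. \textbf{132} (1997), 1--63.

\bibitem{LW86} N. Littlestone and M. Warmuth, {\it Relating data compression and learnability}, unpublished manuscript (1986).

\bibitem{Talagrand98} M. Talagrand, {\it Selecting a proportion of characters}, Israel J. Math. \textbf{108} (1998), 173--191.

\end{thebibliography}

\end{document}
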